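\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}_0}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Lag-Dependent Margins Between Lipschitz and Measurable Perturbations for Reach Sets of Delay Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how much the reach sets of a perturbed delay differential equation can change when $L$-Lipschitz perturbations are replaced by measurable ones. We assume a fixed horizon that is a multiple of the time lag $\tau$, bounded trajectories, dynamics twice continuously differentiable in the state, and a compact convex set of perturbation values. The maximal reach set then changes by at most a constant times $\min\{\tau+L^{-2/3},\tau^{-1/3}L^{-2/3}\}$, uniformly in $\tau$ and $L\ge1$. The minimal reach set obeys the same bound if the solution mappings are homeomorphisms. For dynamics affine in the perturbation the order is $\min\{\tau+L^{-2},L^{-1}\}$, and it is $\min\{\tau+L^{-2},\tau^{-1}L^{-2}\}$ if, in addition, the initial segment is unperturbed. Three fixed polynomial systems with nonconvex initial sets attain these orders for both reach sets and all $\tau$ and $L$. The worst case is therefore not monotone in the lag. In general it has order $L^{-2/3}$ for fixed and for vanishing lags, but order $L^{-1/2}$ for lags near $L^{-1/2}$.
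\end{abstract}

\section{Introduction}
Safety verification of a perturbed system rests on two sets. The maximal reach set contains the states reached under some perturbation, and its over-approximations certify safety. The minimal reach set contains the states reached under every perturbation, and its under-approximations certify that safety is violated.

For delay differential equations (DDEs), over- and under-approximations were obtained in \cite{Xue17} without perturbations and in \cite{Goubault} with constant ones. Xue, Wang, Feng and Zhan \cite{source} then admitted time-varying perturbations, and showed that both reach sets can be recovered from the boundary of the initial set. They impose two restrictions. The time lag $\tau$ must be small, and the perturbations must share a Lipschitz constant $L$. They point out that the second restriction is stronger than the customary requirement of measurability.

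This note asks by what margin an approximation valid for $L$-Lipschitz perturbations must be inflated, or deflated, to become valid for all measurable ones. The same margin is the most that any method can gain from knowing $L$. For dynamics twice continuously differentiable in the state and a convex set of perturbation values, we find the worst-case margin up to constant factors, jointly in $\tau$ and $L$. For the minimal reach set we assume the homeomorphism property, as in \cite{source}. The two restrictions turn out to interact. A perturbation can resonate with the lag, so that reducing $\tau$ may enlarge the margin by a power of $L$.

The closest earlier estimates that we know concern ordinary differential equations (ODEs). The chattering lemma \cite{Gamkrelidze} and its quantitative forms \cite{Sager} are of first order in the mesh size and lead to margins $O(L^{-1/2})$. Local averaging leads to $O(L^{-1})$ for affine systems. Veliov \cite{Veliov97,Veliov10} obtained orders above one for piecewise constant inputs of affine ODEs under additional conditions. Rates for inputs of bounded variation are given in \cite{Caponigro} under controllability and switching assumptions. The method of steps turns a DDE into an ODE whose dimension grows like $1/\tau$, so estimates for a fixed ODE do not reveal the dependence on the lag. We average the perturbation and then cancel the resulting second-order terms on two delay intervals at a time. Simplifying a path while keeping its second-order terms is an idea of Stoll \cite{Stoll} for nilpotent groups. We also use symmetric splitting \cite{Strang} and necklace splitting \cite{Alon}.

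Section \ref{Pre} defines the margins. Section \ref{Main} states the results and derives the upper bounds from two lemmas proved in the Appendix. Section \ref{Ex} proves the lower bounds through three examples, and Section \ref{Con} concludes.

\section{Preliminaries}\label{Pre}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a set $S$, the symbols $S^\circ$, $S^c$ and $\partial S$ denote its interior, complement and boundary. A subscript $\tau$ denotes delay, as in $x_\tau(t)=x(t-\tau)$.

We use the model of \cite{source}, with time scaled so that the horizon is $1$:
\begin{equation}\label{dde}
\dot x=g(x,d)\ \text{ on }[0,\tau],\qquad \dot x=f(x,x_\tau,d)\ \text{ on }[\tau,1],\qquad x(0)=x_0\in\I .
\end{equation}
Here $\tau=1/K$ for an integer $K\ge2$, the set $\I\subset\R^n$ is compact, and $d(t)\in\D$. Let $\D_\infty$ consist of the measurable functions $[0,1]\to\D$, and let $\D_L$ consist of the $L$-Lipschitz ones. The solution is denoted by $\phi(t;x_0,d)$, and is set equal to $x_0$ for $t<0$.

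\begin{definition}
For $T\in(0,1]$ and $1\le L\le\infty$, the maximal and minimal reach sets are
\[\Omega_1^L(T)=\bigcup_{d\in\D_L}\phi(T;\I,d),\qquad \Omega_2^L(T)=\bigcap_{d\in\D_L}\phi(T;\I,d).\]
For finite $L$, their margins are
\[\gamma_1(T)=\sup_{y\in\Omega_1^\infty(T)}\operatorname{dist}\big(y,\Omega_1^L(T)\big),\qquad
\gamma_2(T)=\sup_{y\notin\Omega_2^\infty(T)}\operatorname{dist}\big(y,\Omega_2^L(T)^c\big).\]
\end{definition}

The closed $\gamma_1$-neighborhood of an over-approximation of $\Omega_1^L$ contains $\Omega_1^\infty$. The points of an under-approximation of $\Omega_2^L$ that are farther than $\gamma_2$ from its complement lie in $\Omega_2^\infty$. No smaller numbers work for all approximations.

\begin{assumption}\label{ass}
1) $\D$ is compact and convex. 2) All trajectories with $x_0\in\I$ and $d\in\D_\infty$ remain in a compact set $\mathcal X$. 3) The functions $f$, $g$ and their first and second derivatives in the state arguments are continuous, and are bounded by $M$ when these arguments are within distance $1$ of $\mathcal X$.
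\end{assumption}

\begin{definition}
System \eqref{dde} is \emph{affine} if $g(x,u)=g_0(x)+B_g(x)u$ and $f(x,y,u)=f_0(x,y)+B_f(x,y)u$. An affine system is \emph{matched} if $B_g(x)=\varrho B_f(x,y)$ for all $x,y\in\mathcal X$ and some constant $\varrho\ge0$.
\end{definition}

The case $\varrho=0$ is that of an unperturbed initial segment. The vector fields in all three examples of \cite{source} are matched.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $n$, $M$, the diameter of $\D$ and, where it occurs, $\varrho$. \emph{They never depend on $\tau$ or $L$.}

\section{Margins of Reach Sets}\label{Main}
This section gives the order of the margins. For the three classes of systems, put
\begin{equation}\label{rate}
\E(\tau,L)=\begin{cases}
\min\{\tau+L^{-2/3},\ \tau^{-1/3}L^{-2/3}\}&\text{(general)},\\
\min\{\tau+L^{-2},\ L^{-1}\}&\text{(affine)},\\
\min\{\tau+L^{-2},\ \tau^{-1}L^{-2}\}&\text{(matched)}.
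\end{cases}
\end{equation}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold. For all $L\ge1$, $T\in(0,1]$, $x_0\in\I$ and $d\in\D_\infty$ there is $d'\in\D_L$ with
\[\|\phi(T;x_0,d')-\phi(T;x_0,d)\|\le C\,\E(\tau,L).\]
\end{theorem}

\begin{theorem}\label{margins}
Let Assumption \ref{ass} hold, and let $L\ge1$ and $T\in(0,1]$. Then $\gamma_1(T)\le C\,\E(\tau,L)$. If $\phi(T;\cdot,d)$ is a homeomorphism of $\I$ onto its image for every $d\in\D_L$, then also $\gamma_2(T)\le C\,\E(\tau,L)$.
\end{theorem}

\begin{theorem}\label{lower}
In each of the three classes there are polynomials $f,g$, a convex polytope $\D$, a finite union of boxes $\I$ and a constant $c>0$ such that, for all $K\ge2$ and $L\ge1$,
\[\gamma_1(1)\ge c\,\E(\tau,L),\qquad \gamma_2(1)\ge c\,\E(\tau,L).\]
For every $K$, these systems satisfy Assumption \ref{ass} with the same $\mathcal X$ and $M$, have the homeomorphism property, and meet the time-lag condition of \cite[Theorem 1]{source}.
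\end{theorem}

\subsection{Topological Analysis}
We first deduce Theorem \ref{margins} from Theorem \ref{upper}. We use \cite[Theorem 2]{source}, a consequence of invariance of domain: under the homeomorphism hypothesis, $\phi(T;x_0,d)\notin\Omega_2^L(T)^\circ$ for all $x_0\in\partial\I$ and $d\in\D_L$.

\begin{proof}[Proof of Theorem \ref{margins}]
Let $\epsilon$ be the bound in Theorem \ref{upper}. Clearly $\gamma_1(T)\le\epsilon$. Suppose that $\operatorname{dist}(y,\Omega_2^L(T)^c)>\epsilon$. The closed $\epsilon$-ball about $y$ lies in $\Omega_2^L(T)^\circ$, so it misses $\phi(T;\partial\I,d')$ for every $d'\in\D_L$. By Theorem \ref{upper},
\[y\notin\phi(T;\partial\I,d)\qquad\text{for every }d\in\D_\infty.\]
Let $d^0$ be a constant perturbation. Then $y\in\phi(T;\I^\circ,d^0)$. Since $\phi(T;\cdot,d^0)$ is continuous and injective, its Brouwer degree on $\I^\circ$ at $y$ is $\pm1$ \cite{Lloyd}.

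Given $d\in\D_\infty$, let $d^s$ equal $d$ before time $s$ and $d^0$ afterwards. By Gr\"onwall's inequality, the maps $\phi(T;\cdot,d^s)$ form a homotopy. It avoids $y$ on $\partial\I$, so $\phi(T;\cdot,d)$ also has nonzero degree at $y$. Hence $y\in\phi(T;\I,d)$ for all $d$, that is, $y\in\Omega_2^\infty(T)$.
\end{proof}

\subsection{Construction of Lipschitz Perturbations}
We multiply $f$ and $g$ by smooth cutoff functions of the state arguments that equal $1$ on $\mathcal X$. This changes no trajectory from $\I$, and we may now assume that the bounds in Assumption \ref{ass} hold globally. Fix $T$, $x_0$ and $0<h\le\tau$.

The \emph{cut points} $\tau\mathbb Z\cup(T+\tau\mathbb Z)$ divide $[0,T]$ into at most $2K$ intervals, called \emph{blocks}. A block $J$ is divided into $\lceil|J|/h\rceil$ equal \emph{cells}. Their length is at most $h$, and exceeds $h/2$ unless $J$ is a single cell. There are at most $3/h$ cells. A shift by $\pm\tau$ takes each block either onto a block, cell by cell, or out of $(0,T)$.

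A \emph{relaxed perturbation} is a measurable family $\nu(t)$ of probability measures on $\D$. A function of $u\in\D$ is evaluated at a measure by integration, which defines $\phi(t;x_0,\nu)$. The next two lemmas are proved in the Appendix. The first carries the dependence on the lag.

\begin{lemma}\label{key}
For every $d\in\D_\infty$ there is a relaxed perturbation $\nu$ with
\[\|\phi(T;x_0,\nu)-\phi(T;x_0,d)\|\le Ch^2/\tau.\]
It can be chosen to have whichever one of the following properties is prescribed: a) $\nu$ is constant on each cell; b) the mean of $\nu(t)$ is $C/h$-Lipschitz in $t$ on each block.
\end{lemma}

\begin{lemma}\label{chatter}
If $\nu$ is constant on each cell, there is a piecewise constant $d_1\in\D_\infty$ with at most $C/h$ jumps and $\|\phi(T;x_0,d_1)-\phi(T;x_0,\nu)\|\le Ch^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
We construct perturbations on $[0,T]$ and extend them by constants.

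1) \emph{General systems with $\tau\ge L^{-1/2}$.} Take $h=(\tau/L)^{1/3}\le\tau$, and obtain $d_1$ from Lemmas \ref{key}a) and \ref{chatter}. Let $d'$ be the moving average of $d_1$ over intervals of length $\operatorname{diam}(\D)/L$. Then $d'\in\D_L$, and $d'=d_1$ outside a set of measure $C/(hL)$. By Gr\"onwall's inequality the total error is at most
\[C\big(h^2/\tau+1/(hL)\big)=2C\tau^{-1/3}L^{-2/3}.\]

2) \emph{Affine systems with $\tau L$ large.} Let $d_1$ be the mean of the $\nu$ in Lemma \ref{key}b). It has the same trajectory as $\nu$, and can jump only at cut points. We remove the jumps one at a time. In the matched case let $w=\varrho$ on $[0,\tau)$ and $w=1$ afterwards. Otherwise let $w\equiv1$. For a cut point $s_0$, put $\theta(s)=\max\{0,1-|s-s_0|/h\}$ and replace $d_1$ by
\[(1-\theta)d_1+\theta\bar u,\qquad \bar u=\int_0^T\theta w\,d_1\,ds\Big/\int_0^T\theta w\,ds,\]
with any $\bar u\in\D$ if the denominator vanishes. This removes the jump at $s_0$ and creates no other. It raises the bound on $\|\dot d_1\|$ by at most $C/h$, and only on the interval $W=\{\theta>0\}$. Each time lies in at most four such intervals. The final perturbation is therefore $C_1/h$-Lipschitz for a constant $C_1$.

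Consider one replacement. Let $\Delta$ and $e$ be the changes of the perturbation and of the trajectory, and let $H(s)$ be the input matrix along the old trajectory $x$. Then $\int_0^Tw\Delta\,ds=0$ and
\[\|e(t)\|\le C\int_0^t\|e\|\,ds+\Big\|\int_0^tH\Delta\,ds\Big\|.\]
The last term vanishes before $W$ and is always $O(h)$. In the matched case $H=wB_f(x,x_\tau)$, and $B_f(x,x_\tau)$ applied to a vector of $\D-\D$ is $C$-Lipschitz in time. Freezing $B_f$ at $s_0$ shows that the last term is $O(h^2)$ from the right end of $W\cap[0,T]$ onwards. Hence $e(T)=O(h^2)$ by Gr\"onwall's inequality. In the unmatched case the same argument applies if $\tau\notin W$, and each of the at most four other replacements costs $O(h)$.

The total error is thus $O(h^2/\tau)$ in the matched case and $O(h)$ otherwise. If $\tau\ge C_1/L$, the choice $h=C_1/L$ gives the second entry of the minimum in \eqref{rate}.

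3) \emph{Small lags.} The ODE $\dot x=f(x,x,d)$ is a system \eqref{dde} with $K=2$, and it is matched with $\varrho=1$ if $f$ is affine. For this ODE, steps 1) and 2) give the errors $O(L^{-2/3})$ and $O(L^{-2})$ when $L$ exceeds a constant. For smaller $L$ these bounds are trivial. Under any perturbation, the solutions of the ODE and of \eqref{dde} differ by $O(\tau)$. This proves the first entry in \eqref{rate} for all $\tau$. In the ranges $\tau<L^{-1/2}$ and $\tau<C_1/L$ left out above, the first entry is at most a constant times the second.
\end{proof}

\section{Examples and Discussions}\label{Ex}
This section proves Theorem \ref{lower}. Here $c$ and $C$ denote positive absolute constants.

All three examples have a state $(x',x'')\in\R^{n'}\times\R^{n''}$. The part $x'$ has a coordinate $x_\pi$ for each $\pi$ in a finite list $\mathcal P$ of monomials in $d$ with $|\pi|\le1$. It satisfies $\dot x_\pi=0$ on $[0,\tau]$ and $\dot x_\pi=\pi(d)$ on $[\tau,1]$. The part $x''$ records finitely many \emph{outputs}, which are time integrals of polynomials in $(x',x'_\tau,d)$. Each output has two coordinates, whose derivatives are $\epsilon_0$ and $-\epsilon_0$ times its integrand. We take
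\[\I=[-3,3]^{n'}\times\big([-3,3]^{n''}\setminus(0,3]^{n''}\big),\qquad\mathcal X=[-4,4]^{n'+n''}.\]
We fix $\epsilon_0\in(0,1]$ so small that all components of $f$ and $g$ are at most $1$ in modulus on $\mathcal X$. The state Jacobians are proportional to $\epsilon_0$, so for small $\epsilon_0$ the time-lag condition of \cite{source} also holds for all $\tau\le1/2$. The solution mappings have the form $(x',x'')\mapsto(x'+\text{const},\,x''+\text{a continuous function of }x')$, and are homeomorphisms of $\R^n$.

Call $d^*\in\D_\infty$ \emph{$\delta$-separated} if, for all $d\in\D_L$ and $x'(0)\in[-3,3]^{n'}$, some output differs by at least $\delta$ from its value for $d^*$ and $x'(0)=0$.

\begin{lemma}\label{convert}
If some $d^*$ is $\delta$-separated with $\delta\le1$, then $\gamma_1(1)\ge\epsilon_0\delta$ and $\gamma_2(1)\ge\epsilon_0\delta$.
\end{lemma}
\begin{proof}
Both signs are recorded. So for all $d\in\D_L$ and $x'(0)\in[-3,3]^{n'}$, some coordinate of $x''$ has an increment that exceeds its increment under $d^*$ by at least $\epsilon_0\delta$. Let $\one=(1,\dots,1)$. Then $\phi(1;(0,-3\cdot\one),d^*)$ is at distance at least $\epsilon_0\delta$ from $\Omega_1^L(1)$.

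Next let $0<\epsilon<\epsilon_0\delta$ and $y=\phi(1;(0,\epsilon\one),d^*)$. By injectivity, $y\notin\Omega_2^\infty(1)$. Let $\|\tilde y-y\|\le\epsilon_0\delta-\epsilon$ and $d\in\D_L$. The preimage of $\tilde y$ under $\phi(1;\cdot,d)$ lies in $[-3,3]^n$, and one coordinate of its second part is at most $\epsilon+(\epsilon_0\delta-\epsilon)-\epsilon_0\delta=0$. So the preimage lies in $\I$, and $\tilde y\in\Omega_2^L(1)$. Let $\epsilon\to0$.
\end{proof}

We regard monomials as functions of time, equal to zero outside $[\tau,1]$, and write
\[[\pi]=\int\pi,\qquad[\pi,\pi']=\iint_{s<t<s+\tau}\pi(s)\pi'(t),\qquad[\pi,\pi',\pi'']=\iiint_{r<s<t<r+\tau}\pi(r)\pi'(s)\pi''(t).\]
In every example the outputs include $[\pi]$ and $[\pi,\pi']=\int_\tau^1(x_\pi(t)-x_\pi(t-\tau))\pi'(t)\,dt$ for all $\pi,\pi'\in\mathcal P$. Triple integrals are used only in the analysis. In each argument below we choose $d^*$, suppose that some $d\in\D_L$ and $x'(0)$ reproduce all its outputs to within $\delta$, and show that $\delta$ cannot be small.

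\begin{example}[matched systems]\label{ex1}
Let $d=(q,p)$ range over the triangle $q,p\ge0$, $q+p\le1$. Let $\mathcal P=\{1,q,p\}$, and add the outputs $\int_\tau^1x_1$ and $\int_\tau^1x_1q$. Here $g=0$.
\end{example}

It suffices to obtain separations of the two orders $L^{-2}$ and $\min\{\tau,\tau^{-1}L^{-2}\}$.

For the first, let $q^*$ be the indicator of $[3/4,1]$ and let $p^*=0$. Since $x_1(t)=x_1(0)+t-\tau$, the output $\int x_1$ gives $|x_1(0)|\le2\delta$. The outputs $\int x_1q$ and $[q]$ then give $\int_\tau^1(t-\frac34)(q^*-q)\,dt\le4\delta$. The integrand is nonnegative, and its values at $\frac34\pm r$ add up to at least $r/2$ for $r\le1/(4L)$. Hence $\delta\ge L^{-2}/256$.

For $K=2$ the two orders agree, so let $K\ge3$. For $i=1,\dots,\lfloor K/3\rfloor$ put
\begin{equation}\label{pattern}
q^*=1\text{ on }[(3i-2)\tau,(3i-1)\tau),\qquad p^*=1\text{ on }[(3i-1)\tau,3i\tau),
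\end{equation}
and let both vanish elsewhere. Note that $\lfloor K/3\rfloor\ge K/5$. Define $o=1-q-p$ on all of $\R$, and
\[\B=[p,q]+[q,o]+[o,p].\]
The three terms are nonnegative and vanish for \eqref{pattern}. Moreover $[q,o]=\tau[q]-[q,q]-[q,p]$ and $[o,p]=\tau[p]-[q,p]-[p,p]$. Therefore
\begin{equation}\label{bad}
\B\le7\delta,\qquad[q,p]\ge\tau/10-\delta.
\end{equation}

Assume $\delta\le\tau/20$. The set $\Pi=\{(r,t):\tau\le r\le t\le1,\ t\le r+\tau\}$ has area at most $\tau$, and is tiled by $2K-3$ right isosceles triangles with legs $\tau$. Put $c_0=1/40$. By \eqref{bad}, at least $K/20$ of the triangles contain a point $(r,t)$ with $q(r)p(t)\ge c_0$.

Near each such point, the function $b(r,t)=p(r)q(t)+q(r)o(t)$ reaches the value $c_0^2$ on $\Pi$. Indeed, if $o(s)\ge1/2$ for some $s\in[r,t]$, then $b(r,s)\ge c_0/2$. Otherwise the closed sets $\{q\ge c_0\}\ni r$ and $\{p\ge c_0\}\ni t$ cover $[r,t]$. They then meet at some $s\in[r,t]$, and $b(s,s)\ge c_0^2$. The point found is within $2\tau$ of $(r,t)$, so $b$ reaches $c_0^2$ in at least $cK$ triangles. Since $b$ is $CL$-Lipschitz on $\Pi$, its integral over each of them is at least $c\min\{\tau,1/L\}^2$. Thus
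\[7\delta\ge\B\ge\iint_\Pi b\ge c\min\{\tau,\tau^{-1}L^{-2}\}.\]

\begin{example}[affine systems]
Add to Example \ref{ex1} the output whose integrand is $q$ on $[0,\tau]$ and $-q$ on $[\tau,1]$. Now $g$ depends on $d$.
\end{example}

The separation of order $L^{-2}$ persists. Next let $q^*$ be the indicator of $[0,\tau]$ and let $p^*=0$. With $q$ denoting the first component of $d$ on all of $[0,1]$,
\[\delta\ge\int_0^\tau\big(1-q(\tau-r)+q(\tau+r)\big)dr\ge\tfrac12\min\{\tau,1/(4L)\}.\]
Together the two separations give the order $\min\{\tau+L^{-2},L^{-1}\}$.

\begin{example}[general systems]\label{ex3}
Let $d=(q,p,\mu,\sigma)$, with $(q,p)$ as in Example \ref{ex1}, $\mu\in[0,1]$ and $\sigma\in[-1,1]$. Let
\[\mathcal P=\{q,\ p,\ p\mu,\ p\mu^2,\ p\mu\sigma,\ p\mu^2\sigma,\ \sigma,\ \sigma^2\},\]
and add the output $\int_\tau^1x_\sigma^2$. Here $g=0$.
\end{example}

It suffices to obtain separations of the orders $L^{-2/3}$ and $\min\{\tau,\tau^{-1/3}L^{-2/3}\}$. In both cases $\sigma^*$ is a square wave with values $\pm1$ and very short period, so that $\int_\tau^1(1-\sigma^2)\le\delta$. Divide $[\tau,1]$ into equal intervals of length $\ell$. Call an interval \emph{exceptional} if $|\sigma|\le1/2$ somewhere on it. Such an interval contributes at least $c\min\{\ell,1/L\}$ to $\int(1-\sigma^2)$. Hence
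\begin{equation}\label{exc}
\text{the exceptional intervals have total length at most }C\delta(1+L\ell).
\end{equation}

For the first order, choose the period so short that $\int x_\sigma^2\le\delta$ under $d^*$. Then $\int x_\sigma^2\le2\delta$ under $d$. Every nonexceptional interval contributes at least $\ell^3/48$ to this integral. Thus $1/2\le C\delta(1+L\ell+\ell^{-2})$. With $\lceil L^{1/3}\rceil$ intervals, this fails for $\delta=cL^{-2/3}$. The same balance produces the exponent $2/3$ in M\"uller's variational problem \cite{Muller}.

For the second order we may again assume $K\ge3$. The aim is to gain a factor $\tau$ in the bound on the squared oscillation. Define on $\R$
\[z(t)=\frac1\tau\int_{t-\tau}^tq,\qquad w=p\mu\sigma,\qquad\xi(t)=\int_{t-\tau}^tw,\qquad U=\int p(\mu-z)^2,\qquad Y=\int z\xi^2.\]
Then $0\le z\le1$ and $|\xi(t)|\le\int_{t-\tau}^tp\le\tau$. Take $q^*,p^*$ from \eqref{pattern}, let $\mu^*=z^*$, and choose the period of $\sigma^*$ so short that $|\xi^*|\le\delta$. Then \eqref{bad} holds, and the outputs $[w,\mu w]$ and $[q,p\mu]$ give
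\begin{equation}\label{outs}
\Big|\int\mu\xi w\Big|\le2\delta,\qquad\int zp\mu\ge\frac1{15}-\frac\delta\tau.
\end{equation}

1) \emph{Bound on $U$.} A triple integral of $q,p,o$ is at most $\tau\B$ if it contains one of the ordered pairs $(p,q)$, $(q,o)$, $(o,p)$, adjacent or not. Multiply the integrand $q(s)p(t)$ of $[q,p]$ by the integral of $q+p+o=1$, first over $[s,s+\tau]$ and then, instead, over $[t-\tau,t]$. This gives
\[\tau[q,p]=[q,q,p]+2[q,p,p]+O(\tau\B),\qquad\tau[q,p]=2[q,q,p]+[q,p,p]+O(\tau\B).\]
Hence $3[q,q,p]=\tau[q,p]+O(\tau\B)$. Since $\int pz^2=2\tau^{-2}[q,q,p]$,
\[U=[p\mu^2]-\frac2\tau[q,p\mu]+\frac2{3\tau}[q,p]+O(\B/\tau).\]
Under $d^*$ both $U$ and $\B$ vanish. Therefore $U\le C\delta/\tau$.

2) \emph{Bound on $Y$.} We have
\[\tau\int z\xi w=[q,w,w]+[w,q,w],\qquad[q,w,w]=\tfrac12\int q_\tau\xi^2,\qquad|[w,q,w]|\le\tau\B.\]
Also $z\le q_\tau+o_\tau+zp_\tau$, while $\int o_\tau\xi^2\le\tau[o,p]$ and $\int zp_\tau\xi^2\le\tau[p,q]$. So $Y\le2\tau\int z\xi w+3\tau\B$. From $|w|\le p(z+|\mu-z|)$ and the Cauchy--Schwarz inequality,
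\[\Big|\int(z-\mu)\xi w\Big|\le\sqrt{UY}+\tau U.\]
With \eqref{outs} we obtain $Y\le C\tau\delta+C\sqrt{\tau\delta Y}$, and hence $Y\le C\tau\delta$.

3) \emph{Counting intervals.} Let $\omega_I$ be the oscillation of $\xi$ on an interval $I$ of the partition, and let $z_I=\min_Iz$. Since $\dot\xi=w-w_\tau$, every nonexceptional $I$ satisfies
\[\tfrac12\int_Ip\mu\le\omega_I+\int_Ip_\tau.\]
The function $\xi$ is $2$-Lipschitz, so $\omega_I^3\le C\int_I\xi^2$. H\"older's inequality then gives $\sum_Iz_I\omega_I\le C\ell^{-2/3}Y^{1/3}$. Moreover $\sum_Iz_I\int_Ip_\tau\le\B/\tau$, and $z\le z_I+\ell/\tau$ on $I$. Combining these bounds with \eqref{exc} and \eqref{outs},
\[\frac1{15}\le C\Big(\frac\delta\tau+\frac\ell\tau+\delta(1+L\ell)+\Big(\frac{\tau\delta}{\ell^2}\Big)^{1/3}\Big).\]
Take $\delta=c_1\min\{\tau,\tau^{-1/3}L^{-2/3}\}$ with $c_1\le1$, and $\ell\in[\ell_0/2,\ell_0]$ with $\ell_0=c_1^{-1/4}\sqrt{\tau\delta}\le\tau$. The right side is at most $Cc_1^{1/6}$, a contradiction for small $c_1$. So $d^*$ is $\delta$-separated. By Lemma \ref{convert}, the three examples prove Theorem \ref{lower}. \hfill$\square$

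\medskip
By Theorem \ref{margins}, the margins of these fixed systems have exactly the order \eqref{rate}. In Example \ref{ex3} they rise from order $L^{-2/3}$ to order $L^{-1/2}$ as $\tau$ decreases to $L^{-1/2}$, and then fall back. In Example \ref{ex1} they rise from order $L^{-2}$ to order $L^{-1}$ at $\tau\approx1/L$, and then fall back. Thus the first-order rates quoted in the Introduction are the best that hold uniformly in the lag. For general and for matched systems, they are not sharp for any fixed lag.

Three limitations should be noted. 1) Assumption \ref{ass} asks for a convex $\D$ and for one more state derivative than \cite{source}. 2) The perturbation $d'$ in Theorem \ref{upper} depends on $T$ and $x_0$, and we have not optimized $C$. 3) The lower bound on $\gamma_1$ also holds, with the same proof, when $\I$ is the full cube. The lower bound on $\gamma_2$ uses the reentrant corner of $\I$, and we do not know whether convex initial sets attain it.

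\section{Conclusion}\label{Con}
Under Assumption \ref{ass}, we determined the worst-case margin between reach sets for Lipschitz and for measurable perturbations, jointly in the time lag and the Lipschitz constant. The bound for the minimal reach set uses the homeomorphism property. Three polynomial systems that meet the time-lag condition of \cite{source} show that none of the orders can be improved.

\section{Appendix}
We prove Lemmas \ref{key} and \ref{chatter}. From now on $c$ denotes a cell and $t_c$ its midpoint. Sums over $j$ run over $j=0,1$.

\subsection{Second-Order Sensitivity}
Fix a relaxed reference perturbation $\bar\nu$ with trajectory $\bar x$. Let $a(t,u)$ be the right side of \eqref{dde} at $(\bar x(t),\bar x_\tau(t),u)$. Let $A_0(t,u)$ and $A_1(t,u)$ be its Jacobians in the current and delayed state, so that $A_1=0$ for $t<\tau$. Define the adjoint matrix $\Psi$ on $[0,T]$ by
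\[\dot\Psi(t)=-\beta_0(t)-\beta_1(t+\tau),\qquad\Psi(T)=I,\]
where
\[b_j(t,u)=\Psi(t)A_j(t,u),\qquad v=(a,b_0,b_1),\qquad V(t)=(\alpha,\beta_0,\beta_1)(t)=v(t,\bar\nu(t)),\]
and $V=0$ outside $[0,T]$. By Gr\"onwall's inequality, $\Psi$ is bounded and Lipschitz uniformly in $\tau$. So $v(\cdot,u)$ is bounded and $C$-Lipschitz inside each block, where also
\begin{equation}\label{deriv}
\frac{d}{dr}\big(\Psi(r)a(r,u)\big)=\sum_j\big(b_j(r,u)\alpha(r-j\tau)-\beta_j(r+j\tau)a(r,u)\big)\quad\text{a.e.}
\end{equation}
For Lipschitz paths $\Xi=(P,R_0,R_1)$ and $\Xi'=(P',R_0',R_1')$ that vanish for $t\le0$, put
\[Q(\Xi,\Xi')=\sum_j\int_0^T\dot R_j(t)P'(t-j\tau)\,dt,\qquad Q(\Xi)=Q(\Xi,\Xi).\]

\begin{lemma}\label{expand}
Let $\nu$ be a relaxed perturbation, and let $\Xi$ be such a path with $\Xi(t)=O(h)$ and $\dot\Xi(t)=v(t,\nu(t))-V(t)+O(h)$. Then
\[\phi(T;x_0,\nu)-\bar x(T)=\int_0^T\Psi(t)\big(a(t,\nu(t))-\alpha(t)\big)dt+Q(\Xi)+O(h^2).\]
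\end{lemma}
\begin{proof}
The difference $e$ of the trajectories satisfies $\dot e=\dot P+O(h+\|e\|+\|e_\tau\|)$. Hence $e=O(h)$, and $\zeta=e-P$ has $\zeta,\dot\zeta=O(h)$. By Taylor's formula,
\[\dot e(t)=a(t,\nu(t))-\alpha(t)+\sum_jA_j(t,\nu(t))e(t-j\tau)+O(h^2).\]
Integrating the derivative of $\Psi e$ gives
\[e(T)=\int_0^T\Psi\big(a(t,\nu(t))-\alpha\big)dt+\sum_j\int_0^T\big(b_j(t,\nu(t))-\beta_j(t)\big)e(t-j\tau)\,dt+O(h^2).\]
Replacing $b_j-\beta_j$ by $\dot R_j$ costs $O(h^2)$. Replacing $e$ by $P$ then costs $\int\dot R_j(t)\zeta(t-j\tau)\,dt$, which is $O(h^2)$ after integration by parts.
\end{proof}

\begin{proof}[Proof of Lemma \ref{chatter}]
Take $\bar\nu=\nu$, with value $\nu_c$ on the cell $c$. By Carath\'eodory's theorem, $v(t_c,\nu_c)$ is a convex combination of at most $2n^2+n+1$ vectors $v(t_c,u)$. Let $d_1$ take these values $u$ on the first half of $c$, for proportional times. Extend it to $c$ by reflection about $t_c$.

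Define $\Xi$ by $\dot\Xi(t)=v(t_c,d_1(t))-v(t_c,\nu_c)$ on $c$. It vanishes at the ends and the midpoint of each cell, so Lemma \ref{expand} applies to $d_1$. On each cell, $\dot\Xi$ is even and $\Xi$ is odd about $t_c$. The shift by $\tau$ preserves the cells, so $Q(\Xi)=0$.

The right side of \eqref{deriv} is $C$-Lipschitz on each cell. Hence, on $c$,
\[\Psi(t)a(t,u)=\Psi(t_c)a(t_c,u)+(t-t_c)a_c'(u)+O(h^2)\]
for some function $a_c'$. In the integral of Lemma \ref{expand}, the first term cancels by the choice of $d_1$, and the second by symmetry.
\end{proof}

\subsection{Averaging the Perturbation}
For Lemma \ref{key} the reference is $\bar\nu=d$. Consider a block $J$ with cells of length $\eta$. Let $\theta_c$ be the hat function on $J$ that equals $1$ at $t_c$ and $0$ at the other midpoints. It is affine between consecutive midpoints, constant on the two outer half cells, and zero off $J$. Then $\sum_c\theta_c=1$ on $J$, $\int\theta_c=\eta$, and $\theta_c\ge1/2$ on $c$.

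The two cases of the lemma differ only in the following choice. In case a), let $\psi_c$ be the indicator of $c$, and let $\chi_c=\psi_c/\eta$. In case b), let $\psi_c=\theta_c$, and let $\chi_c$ be the symmetric triangular function with support $c$ and height $2/\eta$. In both cases $\int\chi_c=1$. Put
\[\kappa(t,s)=\eta^{-1}\sum_c\psi_c(t)\theta_c(s)\]
for $t,s$ in the same block, and $\kappa=0$ otherwise. This kernel has integral $1$ in each variable and vanishes for $|t-s|>2h$. Let $\nu^0(t)$ be the image under $d$ of the measure $\kappa(t,s)\,ds$. Define
\[k_1(s,r)=\int_{t>r}\kappa(t,s)\,dt-1_{r<s},\qquad k(s,r)=\iint_{t'<t}\kappa(t,s)\kappa(t',r)\,dt\,dt'-1_{r<s}.\]
Both are bounded by $1$ and vanish unless $s,r$ lie in one block with $|s-r|\le4h$. All three kernels are invariant under shifts by $\tau$ within $[0,T]$. Moreover $k(s,r)=-k(r,s)$ almost everywhere.

Put $\Xi^0(t)=-\int k_1(r,t)V(r)\,dr$. Then $\Xi^0=O(h)$ and $\dot\Xi^0(t)=\int\kappa(t,s)V(s)\,ds-V(t)$.

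\begin{lemma}\label{loss}
The averaging error $\Lambda=\int_0^T\Psi\big(a(t,\nu^0(t))-\alpha\big)dt+Q(\Xi^0)$ satisfies
\[\Lambda=\sum_j\iint k(s,r)\beta_j(s)\alpha(r-j\tau)\,ds\,dr+O(h^2).\]
\end{lemma}
\begin{proof}
The first term of $\Lambda$ equals $\iint\kappa(t,s)\big(\Psi(t)a(t,d(s))-\Psi(s)a(s,d(s))\big)dt\,ds$. By \eqref{deriv}, this is
\[\sum_j\iint k_1(s,r)\big(\beta_j(s)\alpha(r-j\tau)-\beta_j(r+j\tau)\alpha(s)\big)ds\,dr+O(h^2).\]
In the second product, shift both variables by $j\tau$ and exchange them. The coefficient of $\beta_j(s)\alpha(r-j\tau)$ becomes $k_1(s,r)-k_1(r,s)$. Its coefficient in $Q(\Xi^0)$ is $k_1(r,s)-\int\kappa(t,s)k_1(r,t)\,dt$. Since $k_1(r,t)=1_{r<t}-\int_{t'<t}\kappa(t',r)\,dt'$ almost everywhere, the two coefficients add up to $k(s,r)$.
\end{proof}

This error can be of order $h$. To cancel it, we split $k$ into local pieces of mean zero. We have
\[\int k(s,r)\,ds=r-\int t\,\kappa(t,r)\,dt.\]
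This vanishes if $r$ is farther than $2h$ from the ends of its block. Indeed, every $\psi_c$ with $\theta_c(r)\ne0$ is then symmetric about $t_c$, and $\sum_ct_c\theta_c(r)=r$. Let $\tilde k=k$ for such $r$, and $\tilde k=0$ otherwise. For each block, $\tilde k$ and $k$ differ on a set of measure $O(h^2)$.

The functions $\varphi_c=\min\{1,\max\{0,2\theta_c-\frac12\}\}$ sum to $1$ on each block, and $\varphi_c$ vanishes outside $S_c=\{\theta_c\ge1/4\}$. Put
\[k_c(s,r)=\frac{\partial}{\partial s}\Big(\varphi_c(s)\int_0^s\tilde k(s',r)\,ds'\Big).\]
Then $\sum_ck_c=\tilde k$, $|k_c|\le C$ and $\int k_c(s,r)\,ds=0$. Also $k_c(s,r)=0$ unless $s\in S_c$, $r$ lies in the same block and $|r-s|\le4h$. If $c$ is a whole block, then $k_c=0$.

A \emph{correction} is a family $m=(m_c)$ of bounded measurable functions such that $m_c$ vanishes outside $S_c$, $\int m_c=0$, and $m_c=0$ if $c$ is a whole block. Its path is
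\[\Xi[m](t)=\sum_c\Big(\int_0^t\chi_c\Big)\int m_c(s)V(s)\,ds.\]
On $c\times S_c$ we have $\kappa\ge1/(8\eta)$. So if all $|m_c|\le1/16$, then $s\mapsto\kappa(t,s)+\chi_c(t)m_c(s)$ is a probability density for $t\in c$. Let $\nu^m(t)$ be its image under $d$.

In case a), $\nu^m$ is constant on cells. In case b), its mean is $C/h$-Lipschitz on blocks. Indeed, the mean is constant on a block with one cell. On the other blocks $\psi_c$ is $C/h$-Lipschitz, $\chi_c$ is $C/h^2$-Lipschitz, and $\int m_c(s)d(s)\,ds=O(h)$.

If also $\Xi[m]=O(h)$, then Lemma \ref{expand} with $\Xi=\Xi^0+\Xi[m]$ gives
\begin{equation}\label{model}
\phi(T;x_0,\nu^m)-\phi(T;x_0,d)=\Lambda+\mathcal L(m)+Q(\Xi[m])+O(h^2),
\end{equation}
where $\mathcal L$ is a linear map from corrections to $\R^n$.

\subsection{Cancelling the Averaging Error}
The next lemma produces bounded paths with prescribed second-order terms. Only the symmetric parts of the partial sums need to be bounded.

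\begin{lemma}\label{matrix}
Let $\lambda>0$ and $\rho\ge1$. Let $G_1,\dots,G_l$ be square matrices with $\|G_i\|\le\lambda^2$ and $\|\sum_{i'\le i}(G_{i'}+G_{i'}^\top)\|\le\lambda^2$ for all $i$. Then there are matrices $X_0,\dots,X_l$ such that, with $\bar X_i=(X_{i-1}+X_i)/2$,
\[\|X_i\|\le4\rho\lambda,\qquad\|\bar X_i^{-1}\|\le\frac1{\rho\lambda},\qquad(X_i-X_{i-1})\bar X_i^\top=G_i.\]
\end{lemma}
\begin{proof}
Take $X_0=3\rho\lambda I$. The last equation implies $X_iX_i^\top-X_{i-1}X_{i-1}^\top=G_i+G_i^\top$. So, once $X_0,\dots,X_{i-1}$ are constructed, their singular values lie in $[2\rho\lambda,4\rho\lambda]$. On the ball $\|X-X_{i-1}\|\le\rho\lambda$ we thus have $\|X^{-1}\|\le1/(\rho\lambda)$. The map $X\mapsto X_{i-1}+\frac12G_iX^{-\top}$ sends this ball into itself. By Brouwer's theorem it has a fixed point $\bar X_i$. Put $X_i=2\bar X_i-X_{i-1}$.
\end{proof}

We use the necklace splitting theorem \cite{Alon} in the following form. Given $N_1$ integrable real functions on a compact interval and an integer $N_2\ge1$, the interval can be partitioned into $N_2$ sets, each carrying the fraction $1/N_2$ of every integral. The sets consist of at most $2N_1(N_2-1)+1$ intervals in total. This follows by applying the theorem for continuous measures to the positive and negative parts.

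A \emph{window} $W$ is a block $J$, or the union of two blocks $J$ and $J-\tau$. Put
\[\Lambda_W=\sum_j\iint_{s\in W,\ s-j\tau\in W}\tilde k(s,r)\beta_j(s)\alpha(r-j\tau)\,ds\,dr.\]

\begin{lemma}\label{window}
Let $W$ be a window, let $\epsilon=\pm1$, and let $\mathcal L'$ be any linear map from corrections to $\R^n$. There is a correction $m$, zero on the cells outside $W$, such that $\Xi[m]$ vanishes outside $W$ and
\[|m_c|\le\tfrac1{48},\qquad\mathcal L'(m)=0,\qquad\Xi[m]=O(h),\qquad Q(\Xi[m])=\epsilon\Lambda_W+O(h^2).\]
The constants do not depend on $\mathcal L'$.
\end{lemma}
\begin{proof}
For $s\in J$, let $Z(s)=V(s)$ if $W=J$, and $Z(s)=(V(s),V(s-\tau))$ otherwise. Regard $Z(s)$ as a vector in $\R^N$, where $N\le4n^2+2n$. We define corrections on the cells $c=1,\dots,l$ of $J$. If $W$ has two blocks, they are copied to $J-\tau$ by translation.

1) \emph{A family of corrections.} Put
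\[G_c=\epsilon N\iint k_c(s,r)Z(s)Z(r)^\top ds\,dr=O(h^2).\]
Outside a set of measure $O(h^2)$, the bounded kernel $\sum_{c'\le c}k_{c'}$ agrees with the restriction of $k$ to the square $\{s,r\in J:\ s,r\le t_c\}$. That restriction is antisymmetric, so its integral against $Z(s)Z(r)^\top$ is an antisymmetric matrix. Hence Lemma \ref{matrix} applies with $\lambda=Ch$.

For each of the $2N$ signed coordinate vectors $e$ of $\R^N$, define
\[m_c^e(s)=\epsilon N\int k_c(s,r)Z(r)^\top\bar X_c^{-\top}e\,dr.\]
These are corrections with $|m_c^e|\le C/\rho$. Fix the constant $\rho$ so that this is at most $1/48$. We have $\int m_c^eZ\,ds=(X_c-X_{c-1})e$. Let $y^e:[0,l]\to\R^N$ be the polygonal path with $y^e(c)=X_ce$. Then $y^e,\dot y^e=O(h)$, and
\begin{equation}\label{area}
\frac1{2N}\sum_e\int_0^l\dot y^e(y^e)^\top=\frac1N\sum_cG_c=\epsilon\Gamma,\qquad\Gamma=\iint_{J\times J}\tilde k(s,r)Z(s)Z(r)^\top ds\,dr.
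\end{equation}

2) \emph{One correction.} Consider the entries of all $\dot y^e$, of all $\dot y^e(y^e)^\top$, and of the step functions with value $\mathcal L'(m_c^e)$ on $[c-1,c]$. Here $m_c^e$ stands for the correction on the cell $c$ and its copy alone. Apply necklace splitting to these functions, with $2N$ sets $E_e$. The number of intervals is bounded in terms of $n$. Put
\[m_c=\sum_e\big|E_e\cap[c-1,c]\big|\,m_c^e,\]
and define $y$ by $y(0)=0$ and $\dot y=\dot y^e$ on $E_e$. Then $|m_c|\le1/48$ and $y(c)-y(c-1)=\int m_cZ\,ds$. Since $m^e$ and $y^e$ are odd in $e$, equal splitting gives $\mathcal L'(m)=0$ and $y(l)=0$.

Each value of $y$ is a sum of boundedly many increments of the paths $y^e$, so $y=O(h)$. On each interval of $E_e$, the difference $y-y^e$ is a constant of size $O(h)$. The integrals of $\dot yy^\top$ and $\dot y^e(y^e)^\top$ over that interval therefore differ by $O(h^2)$. By equal splitting and \eqref{area},
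\[\int_0^l\dot yy^\top=\epsilon\Gamma+O(h^2).\]
The same holds for the polygon through $y(0),\dots,y(l)$, which differs from $y$ on boundedly many unit intervals.

Since $y(l)=0$, the path $\Xi[m]$ vanishes at the ends of the blocks of $W$ and outside $W$. For $t\in J$, the path $\Xi[m](t)$, or $(\Xi[m](t),\Xi[m](t-\tau))$ if $W$ has two blocks, is a reparametrization of that polygon. So $Q(\Xi[m])$ is obtained by summing certain entries of the polygon's matrix $\int\dot yy^\top$. The same sums of entries of $\Gamma$ give $\Lambda_W$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
We list signed windows. For each block $J$ such that $J-\tau$ is a block, list $J\cup(J-\tau)$ with sign $-1$ and $J-\tau$ with sign $+1$. For every other block $J$, list $J$ with sign $-1$. This gives at most $4K$ pairs $(W_i,\epsilon_i)$, and each block lies in at most three listed windows. By Lemma \ref{loss},
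\[\sum_i\epsilon_i\Lambda_{W_i}=-\sum_j\iint\tilde k(s,r)\beta_j(s)\alpha(r-j\tau)\,ds\,dr=-\Lambda+O(Kh^2).\]
Choose corrections $m^1,m^2,\dots$ in turn by Lemma \ref{window}. At step $i$ use $W_i$, $\epsilon_i$ and
\[\mathcal L'(m)=\mathcal L(m)+\sum_{i'<i}\Big(Q\big(\Xi[m],\Xi[m^{i'}]\big)+Q\big(\Xi[m^{i'}],\Xi[m]\big)\Big).\]
Their sum $m$ satisfies $|m_c|\le1/16$ and $\Xi[m]=O(h)$. The choice of $\mathcal L'$ cancels the linear terms together with the cross terms, so
\[\mathcal L(m)+Q(\Xi[m])=\sum_iQ(\Xi[m^i])=-\Lambda+O(Kh^2).\]
By \eqref{model}, the perturbation $\nu^m$ has error $O(Kh^2)=O(h^2/\tau)$.
\end{proof}

\end{document}
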